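\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\struc}[1]{\langle #1 \rangle}
\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\me}{\mathbf{m}}

\title[A direct proof of an Arrow type theorem]{A direct proof of the Arrow type
impossibility theorem over median algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Couceiro, Foldes and Meletiou showed that, for a finite product of median algebras
with at least two nontrivial factors, all homomorphisms into a median algebra
$\alg{B}$ are essentially unary if and only if $\alg{B}$ is a tree. We give a short
proof from the axioms. A homomorphism into a tree is identified with any of its
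nonconstant unary sections by evaluating it at the four corners of a rectangle.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Median algebras are a common generalization of distributive lattices and trees
(see, e.g., \cite{BH,BK,Bowditch,Sholander}). A \emph{median algebra}
$\alg{A}=\struc{A,\me}$ consists of a nonempty, possibly infinite, set $A$ and a
symmetric ternary operation $\me$ on $A$ that satisfies $\me(x,x,y)=x$ and
\begin{equation}\label{eq:axiom}
\me(\me(x,y,z),v,w)=\me(x,\me(y,v,w),\me(z,v,w)).
\end{equation}
Any choice of a \emph{root} $r\in A$ orders $A$: we write $x\leq_r y$ when
$\me(r,x,y)=x$. The ordered set $\struc{A,\leq_r}$ is a \emph{tree} if any two
elements with a common upper bound are comparable.

A mapping $f$ on a product is \emph{essentially unary} if
$f(x_1,\ldots,x_n)=g(x_i)$ for some index $i$ and some mapping $g$. Viewed as an
aggregation procedure, such a mapping listens to at most one voter. The following
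result is thus an analogue of Arrow's theorem \cite{Arrow}.

\begin{thm}[{\cite[Proposition 4.5 and Corollary 5.1]{CFM}}]\label{thm:main}
Let $\alg{A}_1,\ldots,\alg{A}_n$ and $\alg{B}$ be median algebras, and let $r\in B$.
\begin{itemize}
\item[$(i)$] If $\struc{B,\leq_r}$ is a tree, then every homomorphism
$f\colon\alg{A}_1\times\cdots\times\alg{A}_n\to\alg{B}$ has the form
$f(x_1,\ldots,x_n)=g(x_i)$ for some $i$ and some homomorphism
$g\colon\alg{A}_i\to\alg{B}$.
\item[$(ii)$] If $\struc{B,\leq_r}$ is not a tree and at least two of the $A_i$
have more than one element, then some homomorphism
$f\colon\alg{A}_1\times\cdots\times\alg{A}_n\to\alg{B}$ is not essentially unary.
\end{itemize}
\end{thm}

The assumption on the factors in $(ii)$ is implicit in \cite{CFM}. Without it, every
mapping on the product is essentially unary.

For chains, assertion $(i)$ was obtained by Couceiro, Marichal and Teheux \cite{CMT}
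through topological duality. The general proof in \cite{CFM} supposes that $f$
depends on two arguments. It shows that a pair of values separated by one unary
section of $f$ is separated by all parallel sections, and combines two such pairs
into a square with four distinct vertices, which a tree cannot contain. An extension
to higher dimensional cubes is given in \cite{CM}.

Another route goes through universal algebra. Chajda, Goldstern and L\"anger
\cite{CGL} proved the analogue of $(i)$ in any congruence distributive variety, for
codomains all of whose subalgebras are directly irreducible. In such a variety the
kernel of $f$ is a product of congruences \cite{FH}, so the image of $f$ is a direct
product. To deduce $(i)$, one adds that median algebras are congruence distributive
and that no subalgebra of a tree is a nontrivial product. The latter is again the
absence of squares.

Both general arguments have two stages: they first show how an arbitrary homomorphism
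splits along the factors, and then they use the tree. In this note we dispense with
the first stage. We express the absence of squares as a rule that computes one vertex
from the others: in a tree, \emph{a vertex of a square that differs from one of its
neighbours equals the other}. If $g=f(\cdot,\mathbf{c})$ is a nonconstant section,
one application of this rule gives $f(x,\mathbf{y})=g(x)$. No second essential
argument, congruence or quotient has to be considered.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:trees} shows that the
rule characterizes trees. Assertions $(i)$ and $(ii)$ are proved in
Sections~\ref{sec:hom} and~\ref{sec:final}, respectively. The simplification lies in
the proof of Proposition~\ref{prop:main}. Our two lemmas are known in substance, and
we give them short proofs so that nothing has to be quoted.

\section{Preliminaries}\label{sec:prelim}

We begin with two special cases of \eqref{eq:axiom}. Fix a root $r$ in a median
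algebra, and write $x\wedge y=\me(r,x,y)$ and $\leq$ for $\leq_r$. For $(v,w)=(r,u)$,
identity \eqref{eq:axiom} reads
\begin{equation}\label{eq:meet}
\me(x,y,z)\wedge u=\me(x,\,y\wedge u,\,z\wedge u).
\end{equation}
The operation $\wedge$ is commutative and idempotent, $r\wedge u=r$, and the case
$z=r$ of \eqref{eq:meet} is associativity. Thus $\leq$ is a semilattice order with
meet $\wedge$ and least element $r$.

We say that $t$ is \emph{between} $x$ and $y$ if $\me(t,x,y)=t$. For $(v,w)=(y,z)$,
identity \eqref{eq:axiom} says that
\begin{equation}\label{eq:between}
\me(x,y,z)\text{ is between $y$ and $z$.}
\end{equation}

A \emph{square} is a cyclically arranged quadruple $(p,a,q,b)$ of elements, not
necessarily distinct, each of which is between its two neighbours. That is, $p$ and
$q$ are between $a$ and $b$, while $a$ and $b$ are between $p$ and $q$. Homomorphisms
send squares to squares. In a product $\alg{X}\times\alg{Y}$, where the median is
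computed componentwise, the identity $\me(x,x,y)=x$ shows that every \emph{rectangle}
\[
\bigl((x,y),\ (x',y),\ (x',y'),\ (x,y')\bigr)
\]
is a square.

\section{Trees and squares}\label{sec:trees}

It is well known that trees are the median algebras without nondegenerate squares
(see \cite{Bowditch,CFM}). We use this fact in the following form.

\begin{lemma}\label{lem:square}
Let $\alg{B}$ be a median algebra and let $r\in B$. Then $\struc{B,\leq_r}$ is a tree
if and only if every square $(p,a,q,b)$ in $\alg{B}$ satisfies $p=a$ or $p=b$.
\end{lemma}

For a square with $p=r$, necessity is just the definition of a tree: we have
$a,b\leq q$, so $p=a\wedge b\in\{a,b\}$. The first half of the proof is needed only
because the root may lie elsewhere.

\begin{proof}
Suppose that $\struc{B,\leq_r}$ is a tree. We first check that
\begin{equation}\label{eq:below}
\text{if $t$ is between $x$ and $y$, then $t\leq x$ or $t\leq y$.}
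\end{equation}
The elements $x\wedge t$ and $y\wedge t$ lie below $t$, so they are comparable, say
$x\wedge t\leq y\wedge t$. For $u=y\wedge t$ we then have $x\wedge u=x\wedge t$ and
$y\wedge u=y\wedge t$. Since $t=\me(t,x,y)$, identity \eqref{eq:meet} gives
\[
t\wedge u=\me(t,x\wedge u,y\wedge u)=\me(t,x\wedge t,y\wedge t)=t\wedge t=t.
\]
Hence $t\leq u\leq y$, which proves \eqref{eq:below}.

By \eqref{eq:below}, a vertex that is maximal among the four vertices of a square
$(p,a,q,b)$ equals one of its neighbours. So $p\in\{a,b\}$ or $q\in\{a,b\}$. If
$q=a$, then $b=\me(b,p,q)=\me(b,p,a)=p$. Likewise, $q=b$ gives $a=p$.

Conversely, suppose that the condition on squares holds, and let $a,b\leq c$. By
\eqref{eq:between}, both $p=\me(r,a,b)$ and $q=\me(c,a,b)$ are between $a$ and $b$.
By \eqref{eq:axiom},
\[
\me(a,p,q)=\me(\me(a,r,c),a,b)=\me(a,a,b)=a,
\]
and likewise $\me(b,p,q)=b$. Thus $(p,a,q,b)$ is a square, and so
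$a\wedge b=p\in\{a,b\}$. This means that $a$ and $b$ are comparable.
\end{proof}

The condition on squares does not mention $r$. Hence $\alg{B}$ is a tree for one root
if and only if it is a tree for every root.

\section{Median-homomorphisms into trees}\label{sec:hom}

We now prove assertion $(i)$ of Theorem~\ref{thm:main}. A \emph{unary section} of a
mapping on a product is obtained by fixing all of its arguments but one. The unary
sections of a homomorphism are homomorphisms, since $\me(c,c,c)=c$.

\begin{prop}\label{prop:main}
Let $f\colon\alg{A}_1\times\cdots\times\alg{A}_n\to\alg{B}$ be a homomorphism of
median algebras, where $\alg{B}$ is a tree. Then $f$ has a unary section
$g\colon\alg{A}_i\to\alg{B}$ such that $f(x_1,\ldots,x_n)=g(x_i)$ for all
$x_1,\ldots,x_n$.
\end{prop}

\begin{proof}
If all unary sections are constant, then so is $f$, and we are done. Otherwise, let
$g=f(\cdot,\mathbf{c})$ be a nonconstant one, where we write its free argument first.
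Given any $(x,\mathbf{y})$, choose $x'$ with $g(x')\neq g(x)$. The quadruple
\[
\bigl(f(x,\mathbf{c}),\ f(x',\mathbf{c}),\ f(x',\mathbf{y}),\ f(x,\mathbf{y})\bigr)
\]
is the image of a rectangle, hence a square. Its first vertex differs from the second,
so by Lemma~\ref{lem:square} it equals the fourth. That is, $f(x,\mathbf{y})=g(x)$.
\end{proof}

\begin{rem}
A projection followed by a homomorphism is always a homomorphism. So
Proposition~\ref{prop:main} describes all homomorphisms from a finite product into a
tree and, applied to each component, into a product of trees.
\end{rem}

\section{The converse and concluding remarks}\label{sec:final}

For assertion $(ii)$ we use the example of \cite[Section 5]{CFM}, whose domain is
$\alg{2}\times\alg{2}$. Here $\alg{2}$ is the set $\{0,1\}$ with the majority
operation. The passage to arbitrary factors, which is not spelled out there, rests on
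a special case of Nieminen's separation theorem \cite{Nieminen} (see also \cite{BH}).
We prove it by the usual maximal filter argument.

\begin{lemma}\label{lem:two}
Every median algebra with more than one element has a homomorphism onto $\alg{2}$.
\end{lemma}

\begin{proof}
Fix a root $r$. A \emph{filter} is a nonempty upward closed set that is closed under
$\wedge$. The elements above a given $e\neq r$ form a filter that omits $r$, so by
Zorn's lemma there is a filter $F$ that is maximal among those omitting $r$. By
maximality, for each $y\notin F$ there is a $u\in F$ with $y\wedge u=r$.

If $y,z\in F$, put $u=y\wedge z\in F$. By \eqref{eq:meet},
$\me(x,y,z)\wedge u=\me(x,u,u)=u$, so $\me(x,y,z)\in F$. If $y,z\notin F$, the meet of
their two witnesses is a $u\in F$ with $y\wedge u=z\wedge u=r$. By \eqref{eq:meet},
$\me(x,y,z)\wedge u=\me(x,r,r)=r$, so $\me(x,y,z)\notin F$. Thus the characteristic
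function of $F$ is a homomorphism onto $\alg{2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,$(ii)$]
By Lemma~\ref{lem:square}, $\alg{B}$ has a square $(p,a,q,b)$ with $p\neq a$ and
$p\neq b$. Define $s\colon\alg{2}\times\alg{2}\to\alg{B}$ by
\[
s(0,0)=p,\qquad s(1,0)=a,\qquad s(1,1)=q,\qquad s(0,1)=b.
\]
Any mapping preserves medians with a repeated argument. Three distinct points of
$\alg{2}\times\alg{2}$ are a vertex and its two neighbours, and their median is that
vertex. Hence $s$ is a homomorphism, by the definition of a square.

We may assume that $A_1$ and $A_2$ have more than one element. Lemma~\ref{lem:two}
gives surjective homomorphisms $h_j\colon\alg{A}_j\to\alg{2}$ for $j=1,2$. The
homomorphism
\[
f(x_1,\ldots,x_n)=s(h_1(x_1),h_2(x_2))
\]
depends on $x_1$ because $p\neq a$, and on $x_2$ because $p\neq b$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We end with two by-products.

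\begin{rem}
The description of trees in \cite[Theorem 3.2]{CFM} by the $(2:3)$ condition
$\me(x,y,z)\in\{x\wedge y,\,y\wedge z,\,z\wedge x\}$ also follows. In a tree,
\eqref{eq:between} and \eqref{eq:below} place $t=\me(x,y,z)$ below at least two of
$x,y,z$, say below $u=y\wedge z$. Then $t=t\wedge u=\me(x,u,u)=u$ by \eqref{eq:meet}.
Conversely, the $(2:3)$ condition applied to $t=\me(t,x,y)$ gives \eqref{eq:below}.
As in the proof of Lemma~\ref{lem:square}, this yields the condition on squares, and
hence a tree.
\end{rem}

\begin{rem}
The proof of Proposition~\ref{prop:main} needs no operation on the codomain, only a
betweenness relation whose squares obey the condition of Lemma~\ref{lem:square}.
Betweenness along straight segments in a real vector space is an example: if $a$ and
$b$ lie on a segment with endpoint $p$, and $p$ lies between them, then $p=a$ or
$p=b$. So every betweenness-preserving mapping from a finite product of median
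algebras into a real vector space is essentially unary.
\end{rem}

\end{document}
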